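\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Orienting causal paths without frequencies:\\ one triple in twelve is a cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CAPRESE method for cancer progression decides which of two events comes first by asking which one raises the probability of the other more. Its authors showed that the answer is always the more frequent event, and deduced that the method creates no cycles. We ask how many cycles it costs to orient events by anything other than their marginal distributions, and we find a universal constant. Take a long Markov path of equally distributed events with $k\ge3$ states, whose edges are drawn independently from any reversal-symmetric prior with a continuous density. Every rule that orients pairs from their joint distribution turns an expected fraction at least $1/12-o(1)$ of all triples into directed cycles. For every such prior, comparing the two regression errors attains $1/12$. When the margins vary, the bound becomes $1/12$ minus the variance of the rank that the rule derives from the margins. For isotropic priors this inequality holds without error term on three events. As a consequence, frequency is the only cycle-free way to orient binary probability raising paths that is correct on almost noise-free edges.
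\end{abstract}

\section*{Introduction}

A tumor acquires its alterations one after another, but it is usually sequenced only once. A method that reconstructs progression from such data needs a substitute for the missing clock. Since the oncogenetic trees of Desper \emph{et al.}~\cite{desper}, the usual substitute has been frequency: of two related events, the more common one is placed first.

Olde Loohuis \emph{et al.}~\cite{caprese} started from a different principle. Their algorithm, CAPRESE, builds on Suppes' theory of causation~\cite{suppes} and orients a pair in the direction of stronger \emph{probability raising}. They then proved that this direction coincides with the frequency order, whatever the strength of the dependence. Their proof that the output has no cycles rests on this coincidence.

Frequency is uninformative when events are about equally common. Events with several states, such as copy number levels, have joint distributions that are asymmetric even then, and many methods of causal discovery read a direction from such asymmetries~\cite{reci,entropic,lingam}. This suggests the following question.
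\begin{quote}
\emph{If a score is not allowed to fall back on the margins, how many cycles must it create, even when the data come from a single path?}
\end{quote}

In this paper we show that the answer is \emph{one triple in twelve} (Theorem~\ref{th:law}). The constant does not depend on the number $k\ge3$ of states or on the density from which the edges are drawn. It holds, for instance, when every edge is required to be probability raising. The rule may be any measurable function of the joint distribution of a pair, and the bound is attained by comparing regression errors as in~\cite{reci}. For unequal margins we prove a sharp trade-off between the number of cycles and the weight that the rule gives to the margins (Theorems~\ref{th:three} and~\ref{th:univ}). We deduce, with no prior in the statement, that a rule without cycles on the three-event paths of an open model class can only sort margins (Theorem~\ref{th:rigid}). The coincidence found in~\cite{caprese} is therefore forced by acyclicity.

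The closest earlier results come from three areas. In decision theory, Bikhchandani and Segal~\cite{bs} proved that, under regularity assumptions, transitive regret-based preferences between random variables are expected utility preferences, and so depend on margins alone. In causal discovery, Faller \emph{et al.}~\cite{faller} noted that sorting by entropy never contradicts itself across subsets of variables, and showed that algorithms which are neither too simple nor indecisive can be made to do so. Jahn and Janzing~\cite{jahn} use mutual compatibility to evaluate bivariate causal statements, and Reisach \emph{et al.}~\cite{reisach} showed that sorting by variance does well on common benchmarks. The impossibility results in~\cite{bs,faller} exhibit some bad joint distribution, which may be chosen freely. On a path, two of the three pairwise distributions determine the third, and we need cycles to be frequent.

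The third area is social choice, where quantitative forms of Arrow's theorem bound the probability of a cycle~\cite{kalai,mossel}. H\k{a}z{\l}a \emph{et al.}~\cite{hmrz} derived such a bound for independently drawn dice from a theorem of Fox and Sudakov~\cite{fs} on tournaments. There a verdict is a function of the two objects compared, whereas here it can also read their dependence. We borrow the expansion of the cycle probability used in~\cite{kalai}, and the link between cycles and score variance due to Kendall and Babington Smith~\cite{kendall}. The main new ingredient is Lemma~\ref{lem:forget}, which shows that this link survives in long products of random matrices.

\section*{Methods}

\subsection*{Problem setting}

An \emph{event} is a random variable with states $1,\dots,k$, and we put $d=k-1\ge1$. Let $\mathcal S$ be the set of strictly positive distributions on the states. A \emph{table} $T$ is a strictly positive joint distribution of two events $(X,Y)$. Its reverse $T^\top$ is the distribution of $(Y,X)$.

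We use the classical canonical expansion of a table~\cite{lancaster}. For $\mu\in\mathcal S$, apply Gram--Schmidt to $1,x,\dots,x^d$ in $L^2(\mu)$, and collect the $d$ nonconstant functions in a vector $e_\mu(x)$. A table with margins $\mu,\nu$ has the unique form
\[
T(x,y)=\mu(x)\nu(y)\bigl[1+e_\mu(x)^\top A\,e_\nu(y)\bigr],\qquad A=\E\bigl[e_\mu(X)e_\nu(Y)^\top\bigr]\in\R^{d\times d},
\]
and we write $T=(\mu,A,\nu)$. The singular values of $A$ are the canonical correlations. For $k=2$, $A$ is the correlation coefficient, and probability raising means $A>0$.

If $X-Y-Z$ is a Markov path whose edges have tables $T$ and $T'$, let $T*T'$ be the table of $(X,Z)$. Orthonormality gives
\begin{equation}\label{eq:algebra}
(\mu,A,\nu)^\top=(\nu,A^\top,\mu),\qquad (\mu,A,\nu)*(\nu,B,\xi)=(\mu,AB,\xi).
\end{equation}

\begin{definition}[Orientation rule]
A \emph{rule} is a Borel function $f$ from tables to $[-1,1]$ with $f(T^\top)=-f(T)$. Its \emph{verdict} is $X\to Y$ with probability $(1+f(T))/2$ and $Y\to X$ otherwise, with independent coins for different pairs. A rule is \emph{marginal} if $f(\mu,A,\nu)=\sgn(\phi(\mu)-\phi(\nu))$ for some Borel $\phi:\mathcal S\to\R$.
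\end{definition}

Any score $s$ for the strength of $X\to Y$ defines the rule $\sgn(s(T)-s(T^\top))$, which settles ties by a fair coin. We extend every rule by zero to the triples $(\mu,A,\nu)$ that are not tables.

\paragraph{The CAPRESE approach.}
For binary events, the score of~\cite{caprese} is
\[
m_{a\to b}=(1-\lambda)\frac{\PP(b\mid a)-\PP(b\mid\bar a)}{\PP(b\mid a)+\PP(b\mid\bar a)}
+\lambda\,\frac{\PP(a,b)-\PP(a)\PP(b)}{\PP(a,b)+\PP(a)\PP(b)} .
\]
By Propositions 3--5 of that paper, for $\lambda<1$ its rule on probability raising tables is the marginal rule $\sgn(\PP(a)-\PP(b))$.

\paragraph{The regression approach.}
The principle of Bl\"obaum \emph{et al.}~\cite{reci} is to prefer the direction with the smaller prediction error. For equally distributed events this is the rule
\begin{equation}\label{eq:reg}
f_{\rm reg}(T)=\sgn\bigl(\E\Var(X\mid Y)-\E\Var(Y\mid X)\bigr)=\sgn\bigl((A^\top A)_{11}-(AA^\top)_{11}\bigr).
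\end{equation}
The second form holds because the first coordinate of $e_\mu$ is the standardized state, and $\E[e_\nu(Y)\mid X]=A^\top e_\mu(X)$.

\subsection*{Random paths}

\begin{definition}[Prior]
A \emph{prior} $\Pi$ consists of a probability measure $\M$ on $\mathcal S$ and a kernel $K_{\mu\nu}$ that draws a matrix $A$ for which $(\mu,A,\nu)$ is a table. We require reversal symmetry: if $A\sim K_{\mu\nu}$, then $A^\top\sim K_{\nu\mu}$. The prior is
\begin{itemize}
\item \emph{isotropic} if $K_{\mu\nu}$ does not depend on $(\mu,\nu)$ and is invariant under $A\mapsto UAV$ for $U,V\in SO(d)$;
\item \emph{diffuse} if $K_{\mu\nu}$ has a Lebesgue density $p(\mu,A,\nu)=p(\nu,A^\top,\mu)$ and the set $\{p>0\}$ is open in $\supp\M\times\R^{d\times d}\times\supp\M$.
\end{itemize}
It has \emph{equal margins} if $\M$ is a point mass.
\end{definition}

An isotropic prior gives the dependence an arbitrary strength and a uniformly random shape. For $k=2$ it only requires the correlation to be independent of the frequencies. Diffuse priors include all continuous densities and all uniform distributions on open sets, however small.

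The \emph{random path} $X_0-X_1-X_2-\cdots$ of a prior has i.i.d.\ margins $\mu_i\sim\M$. Given the margins, its edge matrices $A_i\sim K_{\mu_{i-1}\mu_i}$ are independent. The pair $(X_i,X_j)$ has table $T_{ij}=(\mu_i,A_{i+1}\cdots A_j,\mu_j)$ for $i<j$, and $T_{ji}=T_{ij}^\top$. The law of the path is invariant under shifts and reversal.

We write $\Pi_n$ for the law of $T_{0a}$ with $a$ uniform on $\{1,\dots,n\}$. This is again a prior, in which each edge hides a random number of intermediate events.

\subsection*{Performance measures}

Fix a prior and a rule. Let $\gamma_\Pi(f)$ be the probability that the verdicts on $X_0,X_1,X_2$ form a directed cycle. Let $\Gamma_n(f)$ be the expected fraction of cyclic triples among $X_1,\dots,X_n$.

To measure reliance on the margins, let $w(\mu)$ be the probability of the verdict $X_0\to X_1$ given $\mu_0=\mu$. We think of $w(\mu)$ as the rank that the rule assigns to the margin $\mu$. Define the \emph{rank deficit}
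\[
\tau_\Pi(f)=\frac1{12}-\Var w(\mu_0).
\]
For a marginal rule without ties, $w(\mu_0)$ is uniform on $[0,1]$ and $\tau=0$. With equal margins, $\tau=1/12$ for every rule. Finally, let $\delta_\Pi(f)$ be the probability that the verdict of $f$ on $(X_0,X_1)$ differs from that of the marginal rule with $\phi=w$.

\begin{prop}[Rank deficit]\label{prop:rank}
For every prior and every rule, $\tau_\Pi(f)\ge\delta_\Pi(f)^2/8$.
\end{prop}

This is a version, with an explicit constant, of the tournament bound in~\cite{fs}. All proofs are collected in the Supplementary Materials.

\section*{Results}

\subsection*{Three events}

\begin{theorem}[Isotropic priors]\label{th:three}
For every $k\ge2$, every isotropic prior and every rule,
\[
\gamma_\Pi(f)\ \ge\ \frac1{12}-\Var w(\mu_0)\ \ge\ \frac{\delta_\Pi(f)^2}{8}.
\]
For each $k\ge3$ and each integer $N\ge1$, some isotropic prior and some rule have $\gamma=\tau=1/(12N^2)$ and $\delta=1/(2N)$. Thus the first inequality is sharp, and so is the exponent of $\delta$.
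\end{theorem}

The theorem also constrains methods that look at more than two events. Such a method still defines a rule when it is given only two, and no linear order agrees with all three verdicts of a cycle. This gives the following.

\begin{corollary}[Hiding an event]
Suppose that a method linearly orders any two or three events from their joint distribution, without regard to their names, and let $f$ be its rule on pairs. Under an isotropic prior, with probability at least $\tau_\Pi(f)$, hiding some one of $X_0,X_1,X_2$ reverses the order reported for the other two.
\end{corollary}

\subsection*{Long paths and the universal constant}

Isotropy is a strong assumption. Along a long path it can be dropped.

\begin{theorem}[Diffuse priors]\label{th:univ}
For every $k\ge2$ and every diffuse prior $\Pi$ there are numbers $\eps_n\to0$ such that every rule satisfies
\[
\gamma_{\Pi_n}(f)\ \ge\ \tau_{\Pi_n}(f)-\eps_n\ \ge\ \frac{\delta_{\Pi_n}(f)^2}{8}-\eps_n .
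\]
\end{theorem}

\begin{theorem}[One triple in twelve]\label{th:law}
For every $k\ge3$ and every diffuse prior with equal margins,
\[
\lim_{n\to\infty}\ \inf_f\Gamma_n(f)\ =\ \lim_{n\to\infty}\Gamma_n(f_{\rm reg})\ =\ \frac1{12}.
\]
\end{theorem}

The infimum is over all rules, including those tailored to the prior and to $n$. For $k=2$, tables with equal margins are symmetric, so every rule tosses a coin and the fraction is $1/4$.

The value $1/12$ has a simple origin. A long product of edge matrices is close to rank one. Each event therefore presents one direction in $\R^d$ to the distant events on its left, and an independent direction to those on its right. A triple involves four directions: one for each end and two for the middle. The regression rule ranks them, and $2$ of the $24$ rankings produce a cycle. The theorem says that nothing else in the tables can improve on this.

\subsection*{Rules without cycles}

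\begin{definition}[Admissible class]
A set $\mathcal D$ of tables is \emph{admissible} if it is open, is closed under reversal and under $*$, and contains a table for every pair of margins in $\mathcal S$.
\end{definition}

The set of all tables is admissible. So is the set of \emph{probability raising} tables, in which $\PP(Y>y\mid X=x)$ increases strictly with $x$ for each $y<k$, and likewise with $X$ and $Y$ exchanged. Indeed, conditional expectation under such a table preserves strictly increasing functions, which gives closure under $*$. The class also contains $\mu(x)\nu(y)[1+c\,u(x)v(y)]$ for centered, strictly increasing $u,v$ and small $c>0$.

\begin{theorem}[Rigidity on paths]\label{th:rigid}
Let $\mathcal D$ be admissible and let $f$ be a rule. The following are equivalent.
\begin{enumerate}
\item For Lebesgue almost every three-event Markov path with both edges in $\mathcal D$, the verdicts of $f$ form a cycle with probability zero.
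\item Almost everywhere on $\mathcal D$, the rule $f$ equals a marginal rule whose function $\phi$ has null level sets.
\end{enumerate}
\end{theorem}

\subsection*{Case studies}

\paragraph{Binary events.}
On a noise-free edge $a\to b$ we have $\PP(a)>\PP(b)$ and $\PP(b\mid\bar a)=0$. Call a rule \emph{calibrated} if, for all $0<q<p<1$, it declares $a\to b$ whenever $\PP(a)=p$, $\PP(b)=q$ and $\PP(b\mid\bar a)$ is small enough in terms of $p$ and $q$.

\begin{corollary}[Frequency is forced]\label{cor:binary}
Let $k=2$. A calibrated rule that creates no cycle on almost every probability raising path of three events equals $\sgn(\PP(a)-\PP(b))$ on almost every probability raising table.
\end{corollary}

Other correction factors for the CAPRESE score are proposed as future work in~\cite{caprese}. They may change which parent is selected. If the pairwise orientations are to remain calibrated and acyclic, they can change those orientations only on a null set.

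\paragraph{Events with three states.}
Take uniform margins and the vectors
\[
u=(-4,1,3),\qquad v=(-1,0,1),\qquad u'=(-5,2,3),\qquad v'=(-3,1,2).
\]
The probability raising edges $T_{01}=\frac19[1+\frac15u(x)v(y)]$ and $T_{12}=\frac19[1+\frac1{11}u'(x)v'(y)]$ give $T_{02}=\frac19[1+\frac8{165}u(x)v'(y)]$. On such tables, $f_{\rm reg}$ points toward the event whose vector has the larger squared correlation with the state. For $u,v,u',v'$ these are $49/52$, $1$, $16/19$ and $25/28$. Hence the verdicts are $X_0\to X_1\to X_2\to X_0$.

\paragraph{A prior without a density.}
Theorem~\ref{th:law} does not follow from reversal symmetry alone. Let $k=3$, fix a margin and a small $\rho>0$, and let each edge be $A=\rho\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ or $A^\top$ with equal probability. These matrices generate a free semigroup. We can therefore define a rule as the sign of the number of factors $A$ minus the number of factors $A^\top$. It sorts the events by the height of a simple random walk. Cycles require ties, and so $\Gamma_n\to0$.

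\section*{Discussion}

We have determined how many cycles are needed to orient a path when the margins give no help, and how this number can fall as a rule relies more on the margins. The proofs of the inequalities use only the algebra~\eqref{eq:algebra}. They therefore apply also to jointly Gaussian vectors in $\R^d$, with $A$ the whitened cross-covariance matrix.

The results have limits. They concern population distributions of Markov paths, and we have not treated sampling error or a separate layer of observation noise. Theorems~\ref{th:univ} and~\ref{th:law} involve distant and hence weakly dependent events, and our proof gives no useful rate. For a method that may abstain, the bounds apply to the probability of a cycle \emph{or} an abstention, as one sees by replacing abstentions with coins. Finally, there is no conflict with identifiability results such as~\cite{lingam}, whose model classes are not closed under reversal.

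Two questions remain. One is the optimal fraction of cycles for a prior that is not reversal-symmetric. The other is the exact trade-off between cycles and abstentions.

\appendix
\section{Supplementary Materials}

\subsection{Auxiliary lemmas}

Write $f_{ij}=f(T_{ij})$, and let $\F_j$ be generated by the margins and edge matrices up to vertex $j$. The norm $\|\cdot\|_2$ is the $L^2$ norm. Put $F(\mu)=2w(\mu)-1=\E[f_{01}\mid\mu_0=\mu]$. By reversal symmetry, $\E[f_{01}\mid\mu_1]=-F(\mu_1)$ and $\E F=0$. Hence
\begin{equation}\label{eq:tau}
4\tau=\tfrac13-\E F^2 .
\end{equation}
Given the tables, the triple $i<j<l$ is cyclic with probability
\begin{equation}\label{eq:cyc}
\frac{(1+f_{ij})(1+f_{jl})(1-f_{il})+(1-f_{ij})(1-f_{jl})(1+f_{il})}{8}
=\frac{1+f_{ij}f_{jl}-f_{ij}f_{il}-f_{jl}f_{il}}4 .
\end{equation}
The tables $T_{01}$ and $T_{12}$ are independent given $\mu_1$, so $\E f_{01}f_{12}=-\E F^2$. Reversing the path shows that $\E f_{12}f_{02}=\E f_{01}f_{02}$. For every prior, therefore,
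\begin{equation}\label{eq:gamma}
\gamma=\tau+\tfrac12\bigl(\tfrac13-\E f_{01}f_{02}\bigr).
\end{equation}
The task is to bound the last correlation by $1/3$.

For a matrix $S$ and two margin--matrix pairs $x=(\mu,P)$ and $y=(\nu,P')$, let
\[
\psi_S(x,y)=f(\mu,PSP'^{\top},\nu).
\]
The first lemma is the score variance bound of~\cite{kendall} in this notation.

\begin{lemma}[Symmetric center]\label{lem:sym}
If $S$ is symmetric and $x,y$ are i.i.d., then $\Psi(x)=\E[\psi_S(x,y)\mid x]$ satisfies $\E\Psi^2\le1/3$.
\end{lemma}

\begin{proof}
Since $S=S^\top$, we have $\psi_S(y,x)=-\psi_S(x,y)$. The inequality $1+ab+bc+ca\ge0$ holds on $[-1,1]^3$, because it is multilinear and holds at the corners. Apply it to $\psi_S(x,y)$, $\psi_S(y,z)$ and $\psi_S(z,x)$, where $z$ is a third independent copy. Each of the three products has mean $-\E\Psi^2$.
\end{proof}

The center of a long path is not symmetric. The next lemma shows that under a diffuse prior it behaves as if it were.

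\begin{lemma}[Forgetting]\label{lem:forget}
Let $\Pi$ be diffuse and let $\eps>0$. There is $m$ such that, for all $n\ge2m$ and all rules,
\[
\bigl\|\E[f_{0n}\mid\F_{n-m}]\bigr\|_2^2\le\tfrac13+11\eps .
\]
\end{lemma}

\begin{proof}
We plant a strongly contracting block near each end of the path. Contracting elements are a standard tool for random matrix products~\cite{bl}. Here they turn everything between the two blocks into a diagonal matrix, up to small perturbations.

\medskip\noindent\emph{Step 1: the block.}
Since $\{p>0\}$ is open and nonempty, it contains a box $\mathcal A\times\mathcal O\times\mathcal A'$ with $\M(\mathcal A),\M(\mathcal A')>0$ and $\mathcal O\subset GL_d(\R)$ open and nonempty. Choose $A_*\in\mathcal O$ with distinct singular values, and put $D=A_*A_*^\top$. Multiplying all the vectors $e_\mu$ by one orthogonal matrix conjugates all edge matrices. So we may assume that $D$ is diagonal, with entries $D_1>\dots>D_d>0$.

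The product set $\mathcal O\mathcal O^\top$ is an open neighborhood of $D$. Fix a closed Frobenius ball $\mathcal B\subset GL_d(\R)$, centered at $I$, with $\mathcal BD\cup D\mathcal B\subset\mathcal O\mathcal O^\top$. For $r\ge2$, let $Q_r$ be the law of
\[
(\mu,\ hD^rg,\ \nu),
\]
where $\mu,\nu\sim\M(\cdot\mid\mathcal A)$, the matrices $h,g$ are uniform on $\mathcal B$, and all four are independent.

We claim that $Q_r$ has a density $\ell$ with respect to the law of $T_{0,2r}$. With respect to $\M\otimes{\rm Leb}\otimes\M$, the density of $T_{0,2r}$ at $(\mu_0,C,\mu_{2r})$ is
\[
\int|\det(A_1\cdots A_{2r-1})|^{-d}\prod_{i=1}^{2r}p(\mu_{i-1},A_i,\mu_i)\ \prod_{i=1}^{2r-1}dA_i\,\M(d\mu_i),
\qquad A_{2r}=(A_1\cdots A_{2r-1})^{-1}C .
\]
This is positive on $\mathcal A\times(\mathcal O\mathcal O^\top)^r\times\mathcal A$. To see it, let the margins alternate between $\mathcal A$ and $\mathcal A'$, and let the matrices alternate between $\mathcal O$ and $\mathcal O^\top$. The latter condition defines a nonempty open set of $(A_1,\dots,A_{2r-1})$. The law $Q_r$ is absolutely continuous with respect to the same product measure. It is carried by the set above, because $hD^rg=(hD)D^{r-2}(Dg)$. This proves the claim.

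\medskip\noindent\emph{Step 2: the choice of $r$.}
Let $M$ be any invertible matrix, let $g,g'$ be independent and uniform on $\mathcal B$, and put $Z=gMg'^\top$. Almost surely the leading principal minors of $Z$ are nonzero. Gaussian elimination then gives a unique factorization
\[
Z=L\,\Delta\,L'^\top,
\]
with $\Delta$ diagonal and $L=L(Z)$, $L'=L(Z^\top)$ lower triangular with unit diagonal.

There is $\kappa$, \emph{independent of $M$}, such that $\PP(\|L\|>\kappa)\le\eps$. Indeed, condition on $g'$ and write $Mg'^\top=OR$, with $O$ orthogonal and $R$ upper triangular. Then $L(Z)=L(gO)$. The matrix $gO$ is uniform on a ball that has the volume of $\mathcal B$ and lies in a bounded set not depending on $O$. Within this bounded set, the Lebesgue measure of $\{W:\|L(W)\|>\kappa\}$ tends to zero as $\kappa\to\infty$. The same argument applies to $Z^\top$. Call $Z$ \emph{good} if $\|L\|,\|L'\|\le\kappa$. This has probability at least $1-2\eps$.

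Now
\begin{equation}\label{eq:diag}
D^rZD^r=\tilde L\,S\,\tilde L'^\top,\qquad
S=D^r\Delta D^r,\quad \tilde L=D^rLD^{-r},\quad \tilde L'=D^rL'D^{-r},
\end{equation}
and $S$ is diagonal. For $i>j$ we have $\tilde L_{ij}=L_{ij}(D_i/D_j)^r$. So $\tilde L,\tilde L'\to I$ as $r\to\infty$, uniformly over good $Z$. If $h$ is uniform on $\mathcal B$, then $hW$ is uniform on $\mathcal BW$, and its law tends to that of $h$ in total variation as $W\to I$. Fix $r$ so large that, for each good $Z$, the laws of $h\tilde L$ and $h\tilde L'$ are within total variation distance $\eps$ of the law of $h$.

\medskip\noindent\emph{Step 3: planting two blocks.}
The integer $m$ will be fixed in Step 4. Let $n\ge2m$, and let $a\ge1$ satisfy $a+2r<m$. Cut the path at the vertices
\[
a,\qquad a+2r,\qquad n-a-2r,\qquad n-a
\]
into a left arm, a left block, a center, a right block and a right arm. Under the original law $\PP$, the four cut margins are i.i.d., and the five pieces are independent given them.

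Define a new law $\PP_a$ as follows. Draw the four cut margins from $\M(\cdot\mid\mathcal A)$ and $h,g,h',g'$ uniformly from $\mathcal B$, all independently. Prescribe the matrix $hD^rg$ for $T_{a,a+2r}$, and the matrix $h'D^rg'$ for $T_{n-a,n-a-2r}$. Then draw the path from its conditional law under $\PP$ given these two tables. By Step 1, the law of the path has density
\[
\Lambda_a=\ell(T_{a,a+2r})\,\ell(T_{n-a,n-a-2r})
\]
with respect to $\PP$.

Let $P$, $M$ and $P'$ be the matrices of $T_{0a}$, $T_{a+2r,n-a-2r}$ and $T_{n,n-a}$, and put $Z=gMg'^\top$. The matrix $M$ is almost surely invertible and is independent of $(g,g')$. The arms and the center share no cut vertex. Hence under $\PP_a$ the objects $(\mu_0,P,h)$, $Z$ and $(\mu_n,P',h')$ are independent. The first and the third have the same law, by reversal symmetry. By~\eqref{eq:diag}, the matrix of $T_{0n}$ is $(Ph\tilde L)\,S\,(P'h'\tilde L')^\top$, so
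\[
f_{0n}=\psi_S(x,y),\qquad x=(\mu_0,Ph\tilde L),\quad y=(\mu_n,P'h'\tilde L').
\]

Let $\mathcal G$ be generated by $\F_{n-a-2r}$ and $h,g,g'$. It determines $Z$ and $x$, and it is independent of $(\mu_n,P',h')$. Therefore $\Phi=\E_a[f_{0n}\mid\mathcal G]$ satisfies
\[
\E_a\Phi^2=\E_a\bigl[\psi_S(x,y)\,\psi_S(x,y^*)\bigr],
\]
where, given $Z$, the variables $x,y,y^*$ are independent and $y^*$ has the law of $y$. Given a good $Z$, each of them is within total variation distance $\eps$ of the law of $(\mu_0,Ph)$. Replacing all three by that law changes the conditional expectation by at most $6\eps$. After the replacement, Lemma~\ref{lem:sym} bounds it by $1/3$. The remaining $Z$ contribute at most $2\eps$. Thus $\E_a\Phi^2\le1/3+8\eps$.

\medskip\noindent\emph{Step 4: removing the blocks.}
Take the positions $a_t=t(2r+1)$ for $t=1,\dots,J$, and put $m=(J+1)(2r+1)$. For $n\ge2m$, the $2J$ corresponding blocks have no common vertices. Under $\PP$ the variables $\Lambda_{a_t}$ are therefore i.i.d.\ with mean one, and their law does not depend on $n$, $J$ or $f$. By the law of large numbers in $L^1$, we can fix $J$ such that
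\[
\E\Bigl|\frac1J\sum_{t=1}^J\Lambda_{a_t}-1\Bigr|\le\eps .
\]
Let $H\in[-1,1]$ be a version of $\E[f_{0n}\mid\F_{n-m}]$ under $\PP$, and put $\zeta=2f_{0n}H-H^2$. Then $\E\zeta=\E H^2$ and $|\zeta|\le3$. For each $a=a_t$, the function $H$ is $\mathcal G$-measurable, so
\[
\E[\Lambda_a\zeta]=\E_a[2\Phi H-H^2]\le\E_a\Phi^2\le\tfrac13+8\eps .
\]
Averaging over $t$ gives $\E H^2\le1/3+11\eps$.
\end{proof}

\begin{lemma}[Overlapping pairs]\label{lem:overlap}
Let $\Pi$ be diffuse. There are numbers $\eps_n\ge0$ tending to zero with the following property. If $(a,b)\in\{1,\dots,n\}^2$ is independent of the path and takes each value with probability at most $12/n^2$, then every rule satisfies
\[
\E f_{0a}f_{0,a+b}\le\tfrac13+\eps_n,\qquad \E f_{a,a+b}f_{0,a+b}\le\tfrac13+\eps_n .
\]
\end{lemma}

\begin{proof}
Fix $\eps$, take $m$ from Lemma~\ref{lem:forget}, and write $H^l_i=\E[f_{0l}\mid\F_i]$. For $2m\le j<l$,
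\[
\E f_{0j}f_{0l}=\E f_{0j}H^l_j\le\E H^j_{j-m}H^l_{j-m}+\|H^l_j-H^l_{j-m}\|_2 .
\]
Since $\|H^l_{j-m}\|_2\le\|H^l_{l-m}\|_2$, Cauchy--Schwarz and Lemma~\ref{lem:forget} bound the first term by $1/3+11\eps$. For fixed $l$, orthogonality of martingale increments gives $\sum_{j=m}^l\|H^l_j-H^l_{j-m}\|_2^2\le m$.

Now take $j=a$ and $l=a+b\le2n$. The mean square of the second term is at most $2nm\cdot12/n^2$, and $\PP(a<2m)\le24m/n$. Hence
\[
\E f_{0a}f_{0,a+b}\le\tfrac13+11\eps+\sqrt{24m/n}+24m/n .
\]
As $\eps$ is arbitrary and $m$ does not depend on $f$, the first bound follows. Reversing the path gives $\E f_{a,a+b}f_{0,a+b}=\E f_{0b}f_{0,a+b}$, which proves the second.
\end{proof}

\subsection{Proofs of the main statements}

For $A\ne0$ we write $\theta(A)=(AA^\top)_{11}/\tr(AA^\top)$. If $A$ has rank one and its range is spanned by the unit vector $u$, then $\theta(A)=u_1^2$.

\paragraph{Proof of Proposition~\ref{prop:rank} (Rank deficit).}
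\begin{proof}
Let $R_i$ be the quantile of $w(\mu_i)$ in its own distribution, with atoms split by independent uniform variables. The $R_i$ are i.i.d.\ uniform on $[0,1]$. The sign of $R_0-R_1$ realizes the verdict of the marginal rule with $\phi=w$. Since $\PP(|R_0-R_1|\le t)\le2t$, every event $E$ satisfies
\begin{equation}\label{eq:gap}
\E\bigl[|R_0-R_1|;E\bigr]\ge\int_0^{\PP(E)/2}\bigl(\PP(E)-2t\bigr)\,dt=\frac{\PP(E)^2}4 .
\end{equation}
Let $\sigma=\pm1$ be the verdict of $f$, put $F_i=F(\mu_i)$, and let $E=\{\sigma\ne\sgn(R_0-R_1)\}$, so that $\PP(E)=\delta$. Given $(\mu_0,R_0)$, the means of $\sigma$ and of $\sgn(R_0-R_1)$ are $F_0$ and $2R_0-1$. Given $(\mu_1,R_1)$, they are $-F_1$ and $1-2R_1$. Therefore
\begin{align*}
2\E F^2=\E\,\sigma(F_0-F_1)&\le\E|F_0-F_1|=\E\sgn(R_0-R_1)(F_0-F_1)=2\,\E F_0(2R_0-1)\\
&=2\,\E\,\sigma(R_0-R_1)=2\,\E|R_0-R_1|-4\,\E\bigl[|R_0-R_1|;E\bigr]\le\tfrac23-\delta^2 .
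\end{align*}
Now use~\eqref{eq:tau}.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:three} (Isotropic priors).}
\begin{proof}
By~\eqref{eq:gamma} and Proposition~\ref{prop:rank}, it suffices to prove $\E f_{01}f_{02}\le1/3$. Let $A,B$ be the two edge matrices. They are independent of each other and of the margins. So $\E[f_{02}\mid T_{01}]=H(\mu_0,A)$, where $H(\mu,C)=\E f(\mu,CB,\mu_2)$. Isotropy of $B$ gives $H(\mu,CW)=H(\mu,C)$ for $W\in SO(d)$. Recall that every real matrix can be written measurably as $U_0SV_0^\top$, with $U_0,V_0\in SO(d)$ and $S$ diagonal, possibly with a negative entry.

We first bound $H$. Realize $A=UA'$ and $B=B'V^\top$, where $U,V$ are Haar distributed on $SO(d)$, the matrices $A',B'$ have law $K$, and all four are independent. Write $A'B'=U_0SV_0^\top$. Given $(A',B')$, the pairs $x=(\mu_0,UU_0)$ and $y=(\mu_2,VV_0)$ are i.i.d., and $f_{02}=\psi_S(x,y)$. Since $(A',B',x)$ determines $(\mu_0,A)$, Lemma~\ref{lem:sym} and Jensen's inequality give $\E H(\mu_0,A)^2\le1/3$.

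Next realize $A=USV^\top$, with $S$ random and diagonal and $U,V$ independent Haar matrices. Then $H(\mu_0,A)=H(\mu_0,US)$ and $f_{01}=\psi_S((\mu_0,U),(\mu_1,V))$. By Lemma~\ref{lem:sym} and Cauchy--Schwarz,
\[
\E f_{01}f_{02}=\E\bigl[\E[f_{01}\mid S,\mu_0,U]\;H(\mu_0,US)\bigr]\le\tfrac13 .
\]

For sharpness, let $\M$ be uniform on $N$ margins, labeled $c(\mu)=0,\dots,N-1$. Let $A=\rho uv^\top$, with $u,v$ independent uniform unit vectors and $\rho>0$ small enough to give tables. As $d\ge2$, the distribution function $G$ of $u_1^2$ is continuous. Use the score
\[
s(\mu,A,\nu)=\frac{c(\mu)+G(\theta(A))}{N}.
\]
Put $s_0=s(T_{01})$, $s_1=s(T_{10})$, $s_1'=s(T_{12})$ and $s_2=s(T_{21})$. Almost surely $AB\ne0$, and then $s(T_{02})=s_0$ and $s(T_{20})=s_2$. All four numbers are uniform on $[0,1]$, and $s_0$, $s_2$, $(s_1,s_1')$ are independent. A cycle occurs exactly when the sequence $s_1,s_0,s_2,s_1'$ is monotone. Since $s_1$ and $s_1'$ are i.i.d.\ given $\mu_1$,
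\[
\gamma=\tfrac12\E(s_1-s_1')^2=\E\Var(s_1\mid\mu_1)=\frac1{12N^2}.
\]
Also $w(\mu_0)=\E[s_0\mid\mu_0]$, so $\gamma=\tau$ by the law of total variance. The verdict follows the labels when they differ and is a fair coin otherwise. Thus $\delta=1/(2N)$, and no marginal rule is closer.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:univ} (Diffuse priors).}
\begin{proof}
The first two edges of the random path of $\Pi_n$ have the law of $(T_{0a},T_{a,a+b})$ under $\Pi$, with $a,b$ independent and uniform on $\{1,\dots,n\}$. Apply~\eqref{eq:gamma} to $\Pi_n$, and use Lemma~\ref{lem:overlap} and Proposition~\ref{prop:rank}.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:law} (One triple in twelve).}
\begin{proof}
A uniform triple $i<j<l$ in $\{1,\dots,n\}$ has prescribed gaps $(a,b)=(j-i,l-j)$ with probability at most $(n-2)/\binom n3\le12/n^2$. With equal margins, $f_{ij}$ and $f_{jl}$ are independent and have mean zero for each fixed triple. By~\eqref{eq:cyc} and Lemma~\ref{lem:overlap}, every rule satisfies
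\[
\Gamma_n(f)\ge\tfrac14\bigl(1-\tfrac23-2\eps_n\bigr)=\tfrac1{12}-\tfrac12\eps_n .
\]

For the regression rule we use the following theorem of Furstenberg and Guivarc'h--Raugi \cite[Part A, Theorem III.3.1]{bl}. Let $A_1,A_2,\dots$ be i.i.d.\ in $GL_d(\R)$. Suppose that the closed semigroup generated by their support preserves no finite union of nonzero proper subspaces. Suppose also that it contains a sequence whose normalizations converge to a matrix of rank one. Then almost surely all limit points of $A_1\cdots A_n/\|A_1\cdots A_n\|$ have rank one and the same range.

In our case the support contains an open set, which gives the first hypothesis. The powers of the matrix $D$ from Lemma~\ref{lem:forget} give the second. Hence $\theta(A_1\cdots A_n)\to u_1^2$ almost surely, where the unit vector $u$ spans the limiting range. This range is the image under $A_1$ of an independent line. As $A_1$ has a density and $d\ge2$, the law of $u_1^2$ has no atoms. The transposed edges have the same law as the edges, so the same holds for a path read backward.

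Let $A$ and $B$ be the matrices of $T_{ij}$ and $T_{jl}$, and let $c=\lfloor\min(a,b)/2\rfloor\to\infty$. Each value of $\theta$ below differs by $o(1)$, in probability, from $\theta$ of the product of its first $c$ factors. These factors come from four disjoint groups of edges, one at each end of the two segments. Therefore
\[
\bigl(\theta(A),\theta(A^\top),\theta(B),\theta(B^\top),\theta(AB),\theta(B^\top A^\top)\bigr)
\longrightarrow(s_0,s_1,s_1',s_2,s_0,s_2)
\]
in distribution, with $s_0,s_1,s_1',s_2$ i.i.d.\ and without atoms. By~\eqref{eq:reg}, the rule $f_{\rm reg}$ takes the value $\sgn(\theta(C^\top)-\theta(C))$ on a table with matrix $C$. In the limit, a cycle occurs exactly when $s_1,s_0,s_2,s_1'$ is monotone, which has probability $2/24$. For a uniform triple, $\min(a,b)\to\infty$ in probability. So $\Gamma_n(f_{\rm reg})\to1/12$.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:rigid} (Rigidity on paths).}
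\begin{proof}
Let $\M$ be uniform on $\mathcal S$. Let $K_{\mu\nu}$ be uniform on $\{A:(\mu,A,\nu)\in\mathcal D\}$, which is nonempty, open and bounded. This prior $\Pi$ is diffuse, and on $\mathcal D$ it has the same null sets as Lebesgue measure. All tables $T_{ij}$ lie in $\mathcal D$. Products of independent matrices with densities have densities, so every pair $(T_{ij},T_{jl})$ with $i<j<l$ has a density in the coordinates $(\mu,A,\nu,B,\xi)$. In particular, under the second condition all three verdicts follow $\phi$ almost surely, which gives the first.

Assume the first condition. Then almost surely no triple of the random path is cyclic. Theorem~\ref{th:univ} gives $\delta_n:=\delta_{\Pi_n}(f)\to0$. It remains to pass from distant pairs to single edges.

Fix $n$. Give each vertex the rank $R_i$ from the proof of Proposition~\ref{prop:rank}, computed with the function $w$ of $\Pi_n$. Let $E_n$ be the event that the verdict $\sigma$ on $(X_0,X_1)$ differs from $\sgn(R_0-R_1)$. Let $l$ be uniform on $\{2,\dots,n+1\}$. The verdict on $(X_1,X_l)$ disagrees with the ranks with probability $\delta_n$. The verdict on $(X_0,X_l)$ does so with probability at most $\delta_n+1/n$.

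If $E_n$ occurs, $R_l$ lies between $R_0$ and $R_1$, and these two verdicts agree with the ranks, then the triple is cyclic. The rank $R_l$ is uniform and independent of $(\sigma,R_0,R_1)$. With~\eqref{eq:gap} we obtain
\[
\tfrac14\PP(E_n)^2\le\E\bigl[|R_0-R_1|;E_n\bigr]\le2\delta_n+\tfrac1n\longrightarrow0 .
\]
Let $F$ refer to the prior $\Pi$. Conditioning $\sigma-\sgn(R_0-R_1)$ on $(\mu_0,R_0)$ gives
\[
\|F(\mu_0)-(2R_0-1)\|_2^2\le4\,\PP(E_n)\longrightarrow0 .
\]
Since $\|2R_0-1\|_2^2=1/3$ for every $n$, it follows that $\E F^2=1/3$, that is, $\tau_\Pi(f)=0$. By Proposition~\ref{prop:rank}, $\delta_\Pi(f)=0$. This means that
\[
f(\mu,A,\nu)\,\sgn\bigl(F(\mu)-F(\nu)\bigr)=1
\]
almost everywhere on $\mathcal D$, which is the second condition with $\phi=F$.
\end{proof}

\paragraph{Proof of Corollary~\ref{cor:binary} (Frequency is forced).}
\begin{proof}
By Theorem~\ref{th:rigid}, $f=\sgn(\phi(p)-\phi(q))$ on almost every probability raising table, where $p=\PP(a)$ and $q=\PP(b)$. For each $p>q$, calibration gives an interval of positive correlations on which $f=1$. By Fubini's theorem, $\phi(p)>\phi(q)$ for almost all $p>q$.
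\end{proof}

\end{document}
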